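# A Short Proof of Global Convergence for a Modified Hestenes-Stiefel Conjugate Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Zhang proposed a modified Hestenes-Stiefel (HS) conjugate gradient (CG) algorithm with a nonmonotone Wolfe line search. Their main theorem states that $\liminf_{k\to\infty}\|g_k\|=0$ for a possibly nonconvex function, provided that the initial level set is bounded and the gradient is Lipschitz continuous on an open convex set containing it. The established proofs of such results combine the Zoutendijk condition with estimates over blocks of iterations. In this paper, a self-contained proof is given under the same assumptions, and it needs neither tool. If the theorem failed, one explicit scalar sequence would tend both to $-\infty$ and to $+\infty$, as is seen by comparing two consecutive terms.

**Key Words.** conjugate gradient; nonmonotone line search; global convergence; potential function.

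**AMS subject classifications.** 90C26, 65K05.

## 1. Introduction

Let $f:\Re^n\to\Re$ be continuously differentiable, with gradient $g$. We are concerned with the problem

$$\min_{x\in\Re^n}f(x). \tag{1.1}$$

Write $f_k=f(x_k)$ and $g_k=g(x_k)$. Starting from $x_1$ and $d_1=-g_1$, a CG method for (1.1) computes

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{1.3}$$

where a line search supplies $\alpha_k>0$. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The HS method [6] takes $\beta_k=g_{k+1}^Ty_k/d_k^Ty_k$. Hager and Zhang [4] and Yuan [8] corrected this formula so as to guarantee the sufficient descent condition

$$g_k^Td_k\le-c\|g_k\|^2 \tag{1.4}$$

with a fixed $c>0$. Related methods are surveyed in [5, 7]. Yuan and Zhang [10] brought function values into the formula of [8] by means of the secant vector of [9],

$$y_k^m=y_k+\frac{\max\{\rho_k,0\}}{\|s_k\|^2}s_k,\qquad \rho_k=2(f_k-f_{k+1})+(g_{k+1}+g_k)^Ts_k. \tag{1.5}$$

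Since $a-\min\{a,b\}=\max\{0,a-b\}$, their parameter can be written as

$$\beta_k^m=\max\left\{0,\ \frac{g_{k+1}^Ty_k^m}{d_k^Ty_k^m}-\frac{\mu\|y_k^m\|^2}{(d_k^Ty_k^m)^2}\,g_{k+1}^Td_k\right\},\qquad \mu>\frac14. \tag{1.6}$$

They combine it with the nonmonotone line search of Zhang and Hager [11]. Their main result [10, Theorem 3.1] is that $\liminf_{k\to\infty}\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous, in the sense of Assumption 3.1 below.

The analysis in [10] follows the scheme of Gilbert and Nocedal [3]. It passes through the Zoutendijk condition, the square summability of the changes in $d_k/\|d_k\|$, Property (\*), and a lemma that counts long steps in blocks of iterations. For the final argument it refers to [4, Theorem 3.2]. The proof in [4] is the simplest earlier argument of this kind known to us. It avoids the counting, but it still estimates sums and products over blocks. The proof given here has the following features.

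- It keeps the assumptions, the parameter ranges and the conclusion of [10], and it relies on no cited result.
- The block estimates are replaced by one inequality between consecutive iterations.
- The Zoutendijk condition and the summability of the changes of direction are not needed.

Section 2 explains the idea and recalls the algorithm. Section 3 contains the whole proof. Section 4 compares it with the earlier proofs, and Section 5 concludes.

## 2. Motivation and Algorithm

We first describe where the proof comes from, and then fix the algorithm to which it applies.

### 2.1. Motivation based on a potential function

If the gradients stay away from zero, the line search forces $\|d_k\|\to\infty$. The gradient term in (1.3) then becomes negligible, so the unit direction $u_k=d_k/\|d_k\|$ hardly turns. This observation is due to Gilbert and Nocedal [3]. On an unbounded level set the iterates may simply run away along an almost straight line, as they do in Diao's example for the HS method [2].

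To exclude this behavior on a bounded set, we compare two quantities. In one iteration, $u_k^Tx_k$ increases by about $\|s_k\|$, and $\ln\|d_k\|$ changes by about $\ln\beta_k$. We shall see that $\beta_k\le K\|s_k\|$ for a constant $K$. Since $t-\ln t\ge1$ for $t>0$, the potential

$$\Phi_k=Ku_k^Tx_k-\ln\|d_k\|$$

should gain about one unit or more at every iteration. This is impossible, because its first term is bounded and its second tends to $-\infty$. Lemma 3.4 makes the argument precise.

Potentials of the form "linear term minus logarithm" are familiar from the analysis of BFGS matrices by Byrd and Nocedal [1]. We have not found $\Phi_k$ in the CG literature.

### 2.2. Algorithm

The line search of [11] accepts any $\alpha_k>0$ such that

$$f(x_k+\alpha_kd_k)\le C_k+\delta\alpha_kg_k^Td_k, \tag{2.1}$$

$$g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k. \tag{2.2}$$

Here $C_1=f_1$, $Q_1=1$ and, for some $\eta_k\in[\eta_{\min},\eta_{\max}]$,

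$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_kC_k+f_{k+1}}{Q_{k+1}}=C_k-\frac{C_k-f_{k+1}}{Q_{k+1}}. \tag{2.3}$$

**Algorithm 1** (Yuan and Zhang [10])

*Step 0:* Fix $x_1\in\Re^n$, $\varepsilon\ge0$, $\mu>1/4$, $0<\delta<\sigma<1$ and $0\le\eta_{\min}\le\eta_{\max}<1$. Put $d_1=-g_1$ and $k=1$.

*Step 1:* Terminate if $\|g_k\|\le\varepsilon$.

*Step 2:* Find $\alpha_k>0$ satisfying (2.1) and (2.2), and apply (1.2) and (2.3).

*Step 3:* Form $d_{k+1}$ from (1.3) with $\beta_k=\beta_k^m$. Increase $k$ by one and return to Step 1.

We admit $\varepsilon=0$ so that the limiting behavior of the iteration can be stated.

## 3. The sufficient descent property and the global convergence

Throughout, $c=1-\frac1{4\mu}\in(0,1)$. The first three lemmas consist of standard estimates adapted from [4, 10, 11], and we prove them in full. The new step is Lemma 3.4.

**Lemma 3.1** *If $g_k^Td_k<0$ and $\alpha_k>0$ satisfies (2.2), then*

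$$d_k^Ty_k^m\ge d_k^Ty_k\ge(1-\sigma)|g_k^Td_k|>0. \tag{3.1}$$

*Thus $\beta_k^m$ is defined, and the resulting direction satisfies $g_{k+1}^Td_{k+1}\le-c\|g_{k+1}\|^2$.*

**Proof.** The vector $y_k^m-y_k$ is a nonnegative multiple of $d_k$. This fact and (2.2) give (3.1). If $\beta_k^m=0$, then $d_{k+1}=-g_{k+1}$ and the last claim is clear. Otherwise, with $v=(g_{k+1}^Td_k/d_k^Ty_k^m)\,y_k^m$, completing the square gives

$$g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2+g_{k+1}^Tv-\mu\|v\|^2=-c\|g_{k+1}\|^2-\mu\Big\|v-\frac{g_{k+1}}{2\mu}\Big\|^2.\qquad\square$$

The hypotheses on $f$ are those of [10].

**Assumption 3.1** (i) The set $\Omega=\{x\in\Re^n: f(x)\le f(x_1)\}$ is bounded.

(ii) There are an open convex set $\Omega_0\supset\Omega$ and a constant $L>0$ such that

$$\|g(x)-g(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in\Omega_0. \tag{3.2}$$

By (i), $\Omega$ is compact. Hence $g$ is bounded on $\Omega$, and $f$ is bounded below on $\Re^n$. In particular, the lower bound on $f$ assumed in [10] is automatic.

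**Lemma 3.2** *Under Assumption 3.1, Algorithm 1 is well defined, its iterates lie in $\Omega$, (1.4) holds, and $\sum_k\alpha_k\|g_k\|^2<\infty$.*

**Proof.** We show by induction that

$$g_k^Td_k\le-c\|g_k\|^2,\qquad 1\le Q_k\le\frac1{1-\eta_{\max}},\qquad f_k\le C_k\le f_1. \tag{3.3}$$

This is clear for $k=1$. Suppose that it holds at $k$ and that the algorithm does not stop there, so that $g_k^Td_k<0$.

The function $\varphi(\alpha)=f(x_k+\alpha d_k)-\delta\alpha g_k^Td_k$ has $\varphi'(0)<0$ and tends to $+\infty$ as $\alpha\to+\infty$. It therefore attains its minimum over $[0,\infty)$ at some $\alpha>0$. There $\varphi(\alpha)\le f_k\le C_k$, which gives (2.1), and $\varphi'(\alpha)=0$, which gives (2.2) because $\delta<\sigma$. So an acceptable step exists.

Now let $\alpha_k$ be any acceptable step. At $k+1$, the first part of (3.3) follows from Lemma 3.1, and the second from (2.3). By (2.1), $C_k-f_{k+1}\ge\delta c\alpha_k\|g_k\|^2$, so (2.3) yields

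$$f_{k+1}\le C_{k+1}\le C_k-(1-\eta_{\max})\,\delta c\,\alpha_k\|g_k\|^2. \tag{3.4}$$

This completes the induction. Since $C_k\ge\inf f>-\infty$, summing (3.4) proves the last claim. $\square$

The theorem will follow once we rule out an infinite run of the algorithm in which

$$\|g_k\|\ge\gamma>0\qquad\text{for all }k. \tag{3.5}$$

**Lemma 3.3** *Let Assumption 3.1 hold, and let Algorithm 1 generate an infinite sequence satisfying (3.5). Then $\|d_k\|\to\infty$, and there is a constant $K>0$ such that $0\le\beta_k^m\le K\|s_k\|$ for all $k$.*

**Proof.** Put $\tau=(1-\sigma)c\gamma^2$. By (1.4), (3.1) and (3.2),

$$\tau\le d_k^Ty_k\le L\alpha_k\|d_k\|^2. \tag{3.6}$$

Lemma 3.2 and (3.5) give $\alpha_k\to0$. Hence $\|d_k\|\to\infty$.

By the mean value theorem, $f_{k+1}-f_k=g(\xi)^Ts_k$ for some $\xi$ on the segment $[x_k,x_{k+1}]\subset\Omega_0$. Therefore

$$\rho_k=(g_{k+1}-g(\xi))^Ts_k+(g_k-g(\xi))^Ts_k\le L\big(\|x_{k+1}-\xi\|+\|\xi-x_k\|\big)\|s_k\|=L\|s_k\|^2,$$

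and so $\|y_k^m\|\le2L\|s_k\|$. Next, (2.2) and (3.1) give

$$-g_{k+1}^Td_k\le\sigma|g_k^Td_k|\le\frac{\sigma}{1-\sigma}\,d_k^Ty_k^m.$$

Inserting these bounds and $d_k^Ty_k^m\ge\tau$ into (1.6), we obtain

$$0\le\beta_k^m\le\Big(\|g_{k+1}\|+\frac{2L\mu\sigma}{1-\sigma}\|s_k\|\Big)\frac{2L}{\tau}\,\|s_k\|.$$

The factor in parentheses is bounded because the iterates lie in $\Omega$. $\square$

The next lemma shows that the two conclusions of Lemma 3.3 are incompatible. It concerns sequences of vectors only. The theorem uses the case $\theta=0$; the general case has the same proof and is used in Remark 4.2.

**Lemma 3.4** *Let $\{x_k\}$, $\{g_k\}$ and $\{d_k\}$ be any sequences in $\Re^n$ that satisfy (1.2) and (1.3) with $\alpha_k>0$. Suppose that $\{x_k\}$ and $\{g_k\}$ are bounded and that, for constants $K\ge0$ and $\theta\in[0,1)$,*

$$0\le\beta_k\le\theta+K\|s_k\|\qquad\text{for all }k. \tag{3.7}$$

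*Then $\|d_k\|$ does not tend to infinity.*

**Proof.** Suppose that $\|d_k\|\to\infty$. For large $k$, put $u_k=d_k/\|d_k\|$ and $q_k=\beta_k\|d_k\|/\|d_{k+1}\|\ge0$. Dividing (1.3) by $\|d_{k+1}\|$ gives

$$u_{k+1}-q_ku_k=-\frac{g_{k+1}}{\|d_{k+1}\|}\to0.$$

The vectors $u_{k+1}$ and $q_ku_k$ have norms $1$ and $q_k$. Hence $q_k\to1$, and then $u_{k+1}-u_k\to0$. In particular, $\beta_k>0$ for large $k$.

Since $\{x_k\}$ is bounded,

$$\Phi_k=Ku_k^Tx_k-\ln\|d_k\|\to-\infty.$$

On the other hand, $u_k^Ts_k=\|s_k\|$ by (1.2). Using (3.7) and $t-\ln t\ge1$, we find

$$\begin{aligned}
\Phi_{k+1}-\Phi_k&=K\|s_k\|-\ln\beta_k+\big[K(u_{k+1}-u_k)^Tx_{k+1}+\ln q_k\big]\\
&\ge\beta_k-\theta-\ln\beta_k+o(1)\\
&\ge1-\theta+o(1).
\end{aligned} \tag{3.8}$$

Thus $\Phi_k\to+\infty$, a contradiction. $\square$

**Theorem 3.1** *Under Assumption 3.1, Algorithm 1 either terminates at a point with $\|g_k\|\le\varepsilon$ or generates an infinite sequence with*

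$$\liminf_{k\to\infty}\|g_k\|=0.$$

*In particular, it terminates after finitely many iterations whenever $\varepsilon>0$.*

**Proof.** In an infinite run no $g_k$ vanishes, so $\liminf\|g_k\|>0$ would imply (3.5) for some $\gamma$. The sequences $\{x_k\}$ and $\{g_k\}$ are bounded by Lemma 3.2. Lemma 3.3 then contradicts Lemma 3.4 with $\theta=0$. $\square$

## 4. Comparison with Earlier Proofs

The proofs in [3, 4, 10] and the one above all start from (3.5), sufficient descent and a bound on $\beta_k$. Table 4.1 lists the work that remains after that point.

TABLE 4.1 (Remaining steps of the proofs)

| Step | Gilbert and Nocedal [3] | Hager and Zhang [4] | Section 3 |
|---|---|---|---|
| Consequence of the line search | $\sum\Vert d_k\Vert^{-2}<\infty$ | the same | $\Vert d_k\Vert\to\infty$ |
| Change of direction | $\sum\Vert u_{k+1}-u_k\Vert^2<\infty$ | the same | $u_{k+1}-u_k\to0$ |
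| Use of bounded iterates | choose a block length and a starting index, then bound the path length in a block | the same | $u_k^Tx_k$ is bounded |
| Growth of $\Vert d_k\Vert$ | expand the recurrence into sums of products, then bound these by counting long steps in each block | expand the recurrence, then bound the products block by block with the arithmetic-geometric mean inequality | inequality (3.8) |

The geometric idea and the normalized form of (1.3) come from [3]. The inequality $t-\ln t\ge1$ plays the part that the arithmetic-geometric mean inequality plays in [4]. The saving comes from the term $u_k^Tx_k$. The earlier proofs measure progress along a direction frozen at the start of a block, so they must control how far the later directions drift from it. Here progress is measured along the current direction, and only the change in a single iteration matters.

**Remark 4.1** The proof of [10, Lemma 3.5] infers a uniform bound $\alpha_k\ge\alpha_*>0$ from the existence of an acceptable step at each iteration. Existence alone does not give such a bound. By Lemma 3.2, proving it under (3.5) would already amount to proving the theorem. Lemma 3.3 avoids this step by bounding the ratio $-g_{k+1}^Td_k/d_k^Ty_k^m$, as is done for $y_k$ in [4].

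**Remark 4.2** Lemma 3.4 also yields the general convergence theorem of [3] under Assumption 3.1. Take any method (1.2)-(1.3) with $\beta_k\ge0$ that satisfies (1.4) and the ordinary Wolfe conditions, that is, (2.1) and (2.2) with $C_k=f_k$. Suppose that it has Property (\*): whenever $\|g_k\|$ is bounded above and bounded away from zero, there are $b>1$ and $\lambda>0$ such that $\beta_k\le b$ for all $k$, and $\beta_k\le1/(2b)$ if $\|s_k\|\le\lambda$.

The iterates of such a method lie in $\Omega$. Under (3.5), summing (2.1) gives $\alpha_k\to0$, and (3.6) gives $\|d_k\|\to\infty$. But Property (\*) implies $\beta_k\le\frac12+\frac b\lambda\|s_k\|$, so Lemma 3.4 excludes this. Hence $\liminf\|g_k\|=0$ along every infinite run.

## 5. Conclusion

(i) The convergence theorem of Yuan and Zhang has been proved under its original assumptions, namely a bounded level set and a Lipschitz gradient on an open convex set containing it. The proof covers all $\mu>1/4$, $0<\delta<\sigma<1$ and $\eta_{\max}<1$, and every choice of acceptable steps. Taking $\eta_k=0$ gives the monotone Wolfe case.

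(ii) After the standard estimates, the only further step is the computation of $\Phi_{k+1}-\Phi_k$ in Lemma 3.4.

(iii) That lemma involves neither the objective function nor the line search. It can be used for any other CG method with bounded iterates and gradients for which (3.5) implies both $\|d_k\|\to\infty$ and (3.7).
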